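# Sharp Conditions and Rates for the Pseudo-Permutation Test on Complex Sample Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The pseudo-permutation test of Toth (2017) handles clustered survey data by permuting estimated cluster effects and within-cluster residuals. Its $p$-value was shown to approach that of an oracle who permutes the true effects, under restrictions on the number of clusters, the group labels and the spacing of the permuted statistics. We remove all three restrictions. For every design, we find up to constants the worst-case probability that a pseudo-permutation and its oracle counterpart disagree. This gives a necessary and sufficient condition for the two Monte Carlo $p$-values to merge. When the effects have a bounded density and $n_*$ is the smallest cluster size, the $p$-value error is $O(n_*^{-1/2})$, and no method attains a better rate.

The error in the level of the test is much smaller. If the cluster effects have a normal component, it is $O(1/n_*)$ for cluster-level labels or normal errors, uniformly in the numbers of clusters and permutations. This rate is also sharp. Up to a logarithmic factor, it extends to sub-Gaussian errors with balanced labels inside clusters.

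## 1 Introduction

A permutation test is exact when the null distribution of the data is invariant under the permutations used (Hoeffding, 1952). Observations from a cluster sample are rarely exchangeable. Toth (2017) therefore adopts the random-effects model of Scott and Smith (1969), estimates the cluster effects, and permutes effects and residuals separately. His Proposition 2.1 states that estimation has no effect on the $p$-value in the limit. Besides bounded error variances, it requires that the smallest cluster size grow faster than the squared number of clusters, that label counts differ between clusters by a bounded amount, and that distinct values of the permuted statistic stay a fixed distance apart.

Later work has treated approximate invariance more generally. Canay, Romano and Shaikh (2017) and Hagemann (2019) obtain asymptotic validity with a fixed number of clusters. The closest result is that of Toulis (2019, revised version), who compares a randomization test on noisy data with its noiseless version. His criterion is that a variance ratio, here $\rho^2$, tends to zero, together with an anti-concentration assumption. Balancing Chebyshev's inequality against a Lipschitz bound, as in that work, gives an error of order $\rho^{2/3}$, which is $n_*^{-1/3}$ for equal clusters with cluster-level labels. Among other procedures, Guo, Toulis and Wang (2026) construct exact tests under multi-way exchangeability. Andreella and Finos (2026) expand the size of sign-flipping tests under normal errors, with a fixed number of transformations.

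This article determines the accuracy of the pseudo-permutation test. We prove the anti-concentration that is needed, improve $\rho^{2/3}$ to $\rho$, and show that $\rho\to0$ is necessary. Under further conditions we show that the level error has order $1/n_*$, with a constant that does not depend on the number of clusters or permutations. Section 2 treats the $p$-value and Section 3 the level. Section 4 applies the results to particular designs, and Section 5 discusses their limits.

## 2 Pseudo-Permutation Tests

### 2.1 Clustered Data and the Oracle Test

There are $C\ge2$ clusters of sizes $n_1,\dots,n_C$, and $n_*=\min_i n_i$. The labels $g_{ij}\in\{0,1\}$ are held fixed. By a *design* we mean the sizes together with the labels. As in Toth (2017), the weighted residuals under the null hypothesis are modeled as

$$\eta_{ij}=\nu_i+\epsilon_{ij}.$$

All terms are independent, with continuous distributions $\nu_i\sim F_\nu$ and $\epsilon_{ij}\sim F_i$, and $E\epsilon_{ij}=0$. The test statistic is $\psi=\sum_{i,j}g_{ij}\eta_{ij}$.

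Let $\xi_i=n_i^{-1}\sum_j\epsilon_{ij}$. The cluster mean is $\hat\nu_i=\nu_i+\xi_i$, and the residuals are $\hat\epsilon_{ij}=\epsilon_{ij}-\xi_i$. Let $\sigma=(\sigma_0,\dots,\sigma_C)$ be uniformly distributed, where $\sigma_0$ permutes the clusters and $\sigma_i$ permutes the units of cluster $i$. The oracle statistic and the pseudo-statistic are

$$T_\sigma=\sum_{i,j}g_{ij}\big(\nu_{\sigma_0(i)}+\epsilon_{i\sigma_i(j)}\big),\qquad \hat T_\sigma=\sum_{i,j}g_{ij}\big(\hat\nu_{\sigma_0(i)}+\hat\epsilon_{i\sigma_i(j)}\big).$$

Put $I=\mathbf 1\{|T_\sigma|\ge|\psi|\}$ and $\hat I=\mathbf 1\{|\hat T_\sigma|\ge|\psi|\}$. The $p$-values $p_m$ and $\hat p_m$ average these indicators over the same $m$ independent draws of $\sigma$. The value $m=\infty$ means the average over all $\sigma$. The probability of disagreement is

$$\Delta=P(I\ne\hat I).$$

### 2.2 Method and Conditions

Let $k_i=\sum_jg_{ij}$. Write $k^\sigma_i=k_{\sigma_0^{-1}(i)}$ and $g^\sigma_{ij}=g_{i\sigma_i^{-1}(j)}$, and set $d=k^\sigma-k$ and $h=g^\sigma-g$. Then

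$$T_\sigma=k^\sigma\cdot\nu+g^\sigma\cdot\epsilon,\qquad \hat T_\sigma=T_\sigma+R,\qquad R=d\cdot\xi. \tag{1}$$

Let $\bar k$ be the mean of the $k_i$, and define

$$a_i=k_i-\bar k,\qquad A=\sum_i a_i^2,\qquad H_i=\frac{k_i(n_i-k_i)}{n_i},\qquad H=\sum_iH_i .$$

Thus $A$ and $H$ measure the variation of the labels between and within clusters. If $A=0$ the two tests coincide, so assume $A>0$. Put

$$\omega_i=\frac12\Big(\frac{a_i^2}{A}+\frac1C\Big),\qquad \frac1{n_e}=\sum_i\frac{\omega_i}{n_i},\qquad \rho^2=\frac{A}{A+H}\cdot\frac1{n_e}.$$

The weights sum to one, so the effective cluster size $n_e$ is at least $n_*$. Finally, let

$$s^2=\|d\|^2+\|h\|^2,\qquad \kappa_\sigma^2=\frac1{s^2}\sum_i\frac{d_i^2}{n_i},\qquad \kappa=E\kappa_\sigma .$$

Ratios of this kind are read as zero when $d=0$. All these quantities can be computed from the design.

**Proposition 2.1.** *Consider the conditions:*

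1. *$\operatorname{Var}(\epsilon_{ij})\le M$ in every cluster;*
2. *$F_\nu$ has a density bounded by $L$;*
3. *every $F_i$ has a density bounded by $L$.*

*For every design and every $1\le m\le\infty$,*

$$\frac{\Delta}{2m}\le E|\hat p_m-p_m|\le\Delta,\qquad \frac{\rho^2}{2}\le\kappa\le5\rho. \tag{2}$$

*Moreover:*

*(a) Under Conditions 1 and 2, $\Delta\le18L\sqrt{M/n_e}$.*

*(b) Under Conditions 1–3, $\Delta\le23L\sqrt M\,\kappa$.*

*(c) If the effects and errors are standard normal, $\Delta\ge\kappa/4$.*

*(d) Along a sequence of designs with $F_\nu$ and $M$ fixed, Condition 1 and $n_e\to\infty$ imply $\Delta\to0$. If the $F_i$ also belong to a fixed uniformly equicontinuous family, then $\rho\to0$ suffices.*

Parts (b) and (c) show that $\kappa$ is the exact worst-case order of $\Delta$ for every design. In particular, for fixed finite $m$, *$\hat p_m-p_m\to0$ in probability for all models satisfying Conditions 1–3 if and only if $\rho\to0$.* Since $P(\hat p_m\ne p_m)\le m\Delta$, the bounds also control the difference between the rejection probabilities.

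Part (d) needs no densities. It gives the conclusion of Toth's proposition, in probability, from his variance condition and $n_*\to\infty$ alone.

Removing his spacing condition is essential, because it conflicts with his other conditions. If both labels occur, $n_*\to\infty$ and the $k_i$ have bounded differences, then eventually some cluster contains both labels. Every difference $\epsilon_{ij}-\epsilon_{il}$ in that cluster is a difference of two values of $T_\sigma$. By Chebyshev's inequality and the pigeonhole principle, the smallest such gap tends to zero in probability.

*proof:*

**The inequalities (2).** The upper bound on $E|\hat p_m-p_m|$ is the triangle inequality. For the lower bound take $m<\infty$. Given $(\nu,\epsilon)$, the sum $S=m(\hat p_m-p_m)$ has iid terms distributed as $\hat I-I$, with mean $b$, say. Jensen's inequality gives, conditionally,

$$E|S|\ge m|b|,\qquad E|S|\ge E|\hat I-I|-(m-1)|b|.$$

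Adding these proves the claim.

Let $a^\sigma=k^\sigma-\bar k\mathbf 1$ and $r=a^\sigma\cdot a/A$. The moments of a random permutation give $Ea^\sigma=0$ and

$$E(a^\sigma\cdot v)^2\le\frac{A\|v\|^2}{C-1},\qquad Er^2=\frac1{C-1},\qquad Ed_i^2=2A\omega_i. \tag{3}$$

Also $\|d\|^2=2A(1-r)$. Cantelli's inequality gives $P(\|d\|^2<A)\le4/(C+3)\le8\omega_i$ for each $i$. Hence

$$E\big[d_i^2/\|d\|^2\big]\le Ed_i^2/A+8\omega_i=10\omega_i. \tag{4}$$

The variable $Y=\|h\|^2/2$ is independent of $d$. It is a sum of independent hypergeometric variables, with mean $H$ and variance at most $H$. For $H>0$, Chebyshev's inequality gives $E(1+Y)^{-1}\le6/H$. Since $d\ne0$ implies $\|d\|^2\ge2$, we obtain $E[d_i^2/s^2]\le6A\omega_i/H$. Using this bound when $H>A$, and (4) otherwise, gives $E\kappa_\sigma^2\le20\rho^2$. So $\kappa\le5\rho$.

Conversely, $\kappa_\sigma\le1$ and $s^2\le4A+2Y$. Jensen's inequality in $Y$ gives

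$$\kappa\ge E\kappa_\sigma^2\ge\frac{2A/n_e}{4A+2H}\ge\frac{\rho^2}{2}.$$

**Parts (a), (b) and (d).** Fix $\sigma$ with $d\neq0$; otherwise $I=\hat I$. Let

$$D_\pm=T_\sigma\pm\psi=(k^\sigma\pm k)\cdot\nu+(g^\sigma\pm g)\cdot\epsilon.$$

Then

$$I=\mathbf 1\{D_-D_+\ge0\},\qquad \hat I=\mathbf 1\{(D_-+R)(D_++R)\ge0\}. \tag{5}$$

Disagreement therefore implies $|D_-|\le|R|$ or $|D_+|\le|R|$. Since $k$ and $g$ are nonnegative, each coefficient of $D_+$ is at least the absolute value of the corresponding coefficient of $D_-$.

For a family of distributions, let $Q(t)$ be the supremum of $P(|\sum_jc_jV_j-x|\le t)$ over real $x$, vectors with $\|c\|\ge1$, and independent $V_j$ with laws in the family.

Take first the family $\{F_\nu\}$. Conditioning on $\epsilon$ and then averaging over $\sigma$ gives

$$\Delta\le2E\,Q\big(|R|/\|d\|\big),\qquad E\big[R^2/\|d\|^2\big]\le10M/n_e, \tag{6}$$

where the second bound follows from (4).

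Now add the $F_i$ to the family. Write $R=R_0+R_1$, where $R_l$ involves only the errors with label $l$. The entries of $h$ equal to $1$ have label 0, those equal to $-1$ have label 1, and the two kinds are equally numerous. After conditioning on the errors with label $l$, the remaining coefficients of $D_\pm$ thus have squared norm at least $s^2/2$. Since $|R|\le2\max_l|R_l|$,

$$\Delta\le2\sum_{l=0}^1E\,Q\big(2\sqrt2\,|R_l|/s\big),\qquad \sum_{l=0}^1E\big[|R_l|/s\big]\le\sqrt{2M}\,\kappa. \tag{7}$$

If independent $V_j$ have densities bounded by $L$ and $\|c\|=1$, then $\sum_j c_jV_j$ has a density bounded by $\sqrt2L$. This follows from results of Rogozin and Ball; see Rudelson and Vershynin (2015, Theorem 1.2). So $Q(t)\le2\sqrt2Lt$, and (6) and (7) prove (a) and (b).

For (d), it suffices by Markov's inequality to show that $Q(t)\to0$ as $t\to0$ for a uniformly equicontinuous family. Let $q(V;\lambda)=\sup_xP(x\le V\le x+\lambda)$, and choose $\ell$ with $q(V;\ell)\le1/2$ throughout the family. We may take $\|c\|=1$. If some $|c_j|\ge\sqrt t$, the probability defining $Q(t)$ is at most $q(V_j;2\sqrt t)$.

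Otherwise we use the Kolmogorov–Rogozin inequality (Rogozin, 1961). For independent $Y_j$, $0<\lambda_j\le\lambda$ and an absolute constant $K$, it states that

$$q\Big(\sum_jY_j;\lambda\Big)\le K\lambda\Big(\sum_j\lambda_j^2\big(1-q(Y_j;\lambda_j)\big)\Big)^{-1/2}.$$

Take $Y_j=c_jV_j$, $\lambda_j=|c_j|\ell$ and $\lambda=\ell\sqrt t$. For small $t$ we have $\lambda\ge2t$, and the bound is at most $K\sqrt{2t}$. This proves (d).

**Part (c).** Fix $\sigma$ with $d\ne0$. Permutations preserve norms, so $\operatorname{Cov}(D_-,D_+)=0$. Since $\sum_jh_{ij}=0$, also $\operatorname{Cov}(D_-,R)=0$. Thus $D_-$ is independent of $(D_+,R)$.

Given $(D_+,R)$, let $u\le1/2$ be the probability that adding $R$ changes the sign of $D_-$. By (5), the conditional probability of disagreement is either $u$ or $1-u$, and so is at least $u$. The standard deviations of $R$ and $D_-$ have ratio $\kappa_\sigma\le1$. Hence $Eu=\pi^{-1}\arctan\kappa_\sigma\ge\kappa_\sigma/4$. Average over $\sigma$. $\Box$

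### 2.3 A Lower Bound for Every Method

The next result shows that a better estimate of the cluster effects cannot improve the rate.

**Proposition 2.2.** *Suppose that:*

- *$C\ge4$ is even and every cluster has size $n_*$;*
- *half of the clusters have all labels 1, and the others have all labels 0;*
- *the effects and errors are standard normal.*

*Then for every $1\le m\le\infty$ and every statistic $\tilde p$ of the data and the drawn permutations,*

$$E|\tilde p-p_m|\ge\frac1{12\pi\sqrt{n_*+1}}.$$

*proof:*

The variables $\zeta_i=\nu_i-n_*\hat\nu_i/(n_*+1)$ are iid $N(0,1/(n_*+1))$ and independent of the data. With $V=-a\cdot\zeta$, we have $E[\tilde p\operatorname{sgn}(\psi V)]=0$. Hence

$$E|\tilde p-p_m|\ge E[I\operatorname{sgn}(\psi V)].$$

Fix $\sigma$, and let $q$ be the fraction of label-1 clusters that $\sigma_0$ sends to label-0 clusters. If $q=0$, then $I=1$ and the expectation is zero. Otherwise $D_+-D_-=2\psi$ gives, almost surely,

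$$I\operatorname{sgn}\psi=\tfrac12(\operatorname{sgn}D_--\operatorname{sgn}D_+)+\operatorname{sgn}\psi.$$

The arcsine formula for normal signs shows that the expectation equals $(\arcsin c_--\arcsin c_+)/\pi$, where $c_\pm$ is the correlation of $D_\pm$ with $V$. Here

$$\operatorname{Var}D_-=n_*^2Cq,\qquad \operatorname{Var}D_+\ge n_*^2C(2-q),$$

$$\operatorname{Var}V=\frac{n_*^2C}{4(n_*+1)},\qquad \operatorname{Cov}(D_\pm,V)=\frac{n_*^2Cq}{2(n_*+1)}.$$

It follows that

$$\arcsin c_--\arcsin c_+\ge\sqrt{\frac q{n_*+1}}\Big(1-\sqrt{\frac q{2-q}}\Big)\ge\frac{q(1-q)}{2\sqrt{n_*+1}}.$$

The hypergeometric variance gives $Eq(1-q)=\frac14-\frac1{4(C-1)}\ge\frac16$. $\Box$

## 3 Level of the Test

### 3.1 Conditions

The oracle test is valid: $P(p_\infty\le\alpha)\le\alpha$, and the same holds for $(1+mp_m)/(1+m)$. The level error of the pseudo-permutation test is therefore controlled by

$$\mathcal E=\sup_{1\le m\le\infty}\ \sup_\alpha\big|P(\hat p_m\le\alpha)-P(p_m\le\alpha)\big|.$$

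Call a cluster *mixed* if it contains both labels, and let $C_{\rm mix}$ be the number of mixed clusters. Put

$$\delta=\Big(\sum_i\frac{\omega_i}{n_i^2}\Big)^{1/2}\le\frac1{n_*},\qquad \Lambda=\log(2n_*).$$

**Proposition 3.1.** *Consider the conditions, with positive constants $\gamma$, $M_4$ and $c$:*

4. *$\nu_i=\gamma Z_i+\nu_i'$ with $Z_i$ standard normal and independent of $\nu_i'$, and $E\epsilon_{ij}^4\le M_4$ in every cluster;*
5. *the errors in mixed clusters are normal, with possibly different variances;*
6. *the errors in mixed clusters satisfy $\operatorname{Var}(\epsilon_{ij})\ge c$ and $E\exp(c\epsilon_{ij}^2)\le2$, and $H\ge c\,n_*C_{\rm mix}$.*

*There is a constant $K$, depending only on $\gamma$, $M_4$ and, in (b), $c$, such that for every design:*

*(a) under Conditions 4 and 5, $\mathcal E\le K\delta\le K/n_*$;*

*(b) under Conditions 4 and 6, $\mathcal E\le K\Lambda^{3/2}/n_*$.*

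Condition 4 places no restriction on the law of $\nu_i'$. It covers all finite mixtures of normal distributions, as well as effects with no finite moments. Condition 5 is void when the labels are constant within clusters. The last requirement in Condition 6 holds when the share of label 1 in the mixed clusters stays away from 0 and 1. None of the conditions restricts the number of clusters.

From now on we rescale so that $\gamma=1$. The letter $K$ denotes constants of the stated kind, which may change from line to line.

### 3.2 Perturbing the Cluster Effects

For a distribution $\mu$ on $\mathbb R$, let $W\sim\mu$ be independent of $\sigma_0$. Define

$$\Pi_\mu(x,w)=P\big(|k^\sigma\cdot x+W|\ge|k\cdot x+w|\big),\qquad \phi^\alpha_\mu(x)=\mu\{w:\Pi_\mu(x,w)\le\alpha\}.$$

This is the rejection probability when the effects equal $x$ and the within-cluster part of the statistic has law $\mu$.

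**Proposition 3.2.** *Let $\nu=Z+\nu'$ be as in Condition 4. Let $\xi_1,\dots,\xi_C$ be any independent mean-zero variables, independent of $(Z,\nu')$, with $E\xi_i^4\le K_0/n_i^2$. For every fixed $\mu$ and $\alpha$,*

$$\big|E\phi_\mu^\alpha(\nu+\xi)-E\phi^\alpha_\mu(\nu)\big|\le K\delta,$$

*where $K$ depends only on $K_0$.*

Comparing the laws of $\nu+\xi$ and $\nu$ directly would cost a factor $\sqrt C$. The proof recovers this factor by showing that, apart from two directions, the coordinates move the $p$-value by only about $C^{-1/2}+\delta$.

*proof:*

**Step 1: one coordinate.** Put $X=Z+\xi$. Let $f_i$ be the density of $X_i$ and $\varphi$ the standard normal density. We claim that

$$\int\frac{(f_i-\varphi)^2}{f_i}\le\frac K{n_i^2},\qquad \big\|E[\xi_i\mid X_i]\big\|_2\le\frac K{n_i}. \tag{8}$$

By Jensen's inequality, $f_i(x)/\varphi(x)=Ee^{x\xi_i-\xi_i^2/2}\ge e^{-E\xi_i^2/2}$. So if $u$ is bounded and $Eu(X_i)^2\le1$, then $Eu(Z_i)^2\le K$.

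For $|t|\le1$ we have $\|e^{tZ_i-t^2/2}-1-tZ_i\|_2^2=e^{t^2}-1-t^2\le t^4$. Hence

$$\big|Eu(Z_i+t)-Eu(Z_i)-tE[Z_iu(Z_i)]\big|\le Kt^2. \tag{9}$$

On the remaining event, $E[\xi_i^2;|\xi_i|>1]\le K_0/n_i^2$. By Cauchy–Schwarz, this event contributes at most $K/n_i$ to $E|u(X_i)|$, to $E|\xi_iu(X_i)|$ and to $E(1+|\xi_i|)$. Combining this with (9), $E\xi_i=0$ and $E\xi_i^2\le K/n_i$ gives

$$|Eu(X_i)-Eu(Z_i)|\le K/n_i,\qquad |E\xi_iu(X_i)|\le K/n_i.$$

Taking the supremum over $u$ proves (8).

Let $\mathsf h$ be the $L^2$ distance between the square roots of the densities of $X$ and $Z$. Its square is subadditive over coordinates, and $\omega_i\ge1/(2C)$. Thus (8) gives

$$\mathsf h\le K\min(1,\sqrt C\,\delta). \tag{10}$$

**Step 2: two directions.** Let $J$ be the orthogonal projection onto the plane spanned by $a$ and $\mathbf 1$, and let $J^\perp$ be the complementary projection. The plane contains $k$, and $J_{ii}=2\omega_i$. Let $U$ be standard normal in this plane and independent of everything else.

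Taylor's formula for the normal density shows that adding an independent vector $\zeta$ in the plane changes the law of $U$ by at most $K(\|E\zeta\|+E\|\zeta\|^2)$ in total variation. Apply this conditionally on $J^\perp X$, noting that $JZ$ is independent of $(\xi,J^\perp X)$. The total variation distance between $X$ and $U+J^\perp X$ is then at most

$$K\Big(E\big\|E[J\xi\mid J^\perp X]\big\|+E\|J\xi\|^2\Big).$$

The second expectation is at most $K\sum_i\omega_i/n_i\le K\delta$. The coordinates $E[\xi_i\mid X_i]$ of $E[\xi\mid X]$ are independent and centered. By Jensen's inequality and (8), the first expectation is therefore at most

$$\Big(\sum_iJ_{ii}\,\|E[\xi_i\mid X_i]\|_2^2\Big)^{1/2}\le K\delta.$$

Take an independent $W_0\sim\mu$. Let $\mathcal H$ be generated by $(U,\nu',W_0)$, and put

$$G(x)=\Pi_\mu(\nu'+U+J^\perp x,\,W_0).$$

It remains to show that $|P(G(X)\le\alpha)-P(G(Z)\le\alpha)|\le K\delta$.

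**Step 3: concentration.** Since $J^\perp k=0$, the observed statistic in $G(x)$ does not depend on $x$. Consequently

$$G(x)=E_\sigma F_\sigma(u_\sigma\cdot x),$$

where $u_\sigma$ is the unit vector along $J^\perp a^\sigma$ and the functions $F_\sigma:\mathbb R\to[0,1]$ are determined by $\mathcal H$. If $J^\perp a^\sigma=0$, take $u_\sigma=0$ and $F_\sigma$ constant.

We have $\|J^\perp a^\sigma\|^2=A(1-r^2)$. For a unit vector $v$, (3) gives

$$E_\sigma(u_\sigma\cdot v)^2\le\frac2AE_\sigma(a^\sigma\cdot J^\perp v)^2+P(r^2>\tfrac12)\le\frac8C. \tag{11}$$

We now use the Gaussian Brascamp–Lieb inequality (Ball, 1989; Barthe et al., 2011). If unit vectors $u_j$ and positive weights $c_j$ satisfy $\sum_jc_j(u_j\cdot v)^2\le\|v\|^2$ for all $v$, then for nonnegative Borel functions $b_j$,

$$E\prod_jb_j(u_j\cdot Z)^{c_j}\le\prod_j\big(Eb_j(Z_1)\big)^{c_j}.$$

By (11) it applies with weight $C/(8\,C!)$ on each $\sigma_0$. Write $\bar G(y)=E[G(Z+y)\mid\mathcal H]$. Taking $b_\sigma(z)=\exp\{tF_\sigma(z+u_\sigma\cdot y)\}$ and using Hoeffding's lemma, we obtain for all real $\lambda=tC/8$ and all $y$,

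$$E\big[e^{\lambda(G(Z+y)-\bar G(y))}\mid\mathcal H\big]\le e^{\lambda^2/C}. \tag{12}$$

The first two derivatives of $z\mapsto E[F_\sigma(Z_1+z)\mid\mathcal H]$ are bounded by one. Taylor's formula and (11) give

$$|\bar G(\xi)-\bar G(0)-\beta\cdot\xi|\le B:=4\|\xi\|^2/C,$$

where $\beta$ is $\mathcal H$-measurable and $\|\beta\|^2\le8/C$.

Set $p^\circ=\bar G(0)$ and $V=|G(X)-\bar G(\xi)|+|\beta\cdot\xi|$. By (12) and the fourth moments of the $\xi_i$,

$$|G(X)-p^\circ|\le V+B,\qquad E[V^4\mid\mathcal H]\le K/C^2,\qquad \|B\|_2\le K\delta. \tag{13}$$

**Step 4: anti-concentration.** The variable $G(Z)$ has the law of $\Pi_\mu(\nu,W_0)$. Given the unordered values of $\nu$, the statistic $|k\cdot\nu+W_0|$ has exactly the reference distribution used in $\Pi_\mu$.

Since $F_\nu$ is continuous and $\mu$ has countably many atoms, almost surely each atom of this reference distribution arises from a single arrangement $k^\sigma$. A nonconstant vector has at least $C$ arrangements, so every atom has mass at most $1/C$. Hence

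$$u-1/C\le P(G(Z)\le u)\le u\qquad(0\le u\le1).$$

By (12), $|G(Z)-p^\circ|\le KC^{-1/2}$ with probability at least $1/2$ given $\mathcal H$. It follows that for all $t\ge0$,

$$P(|p^\circ-\alpha|\le t)\le K(t+C^{-1/2}). \tag{14}$$

**Step 5: combining the bounds.** Let $\Gamma(x)=P(G(x)\le\alpha)-P(p^\circ\le\alpha)$. Since $\mathcal H$ is independent of $(Z,\xi)$, (13) and (14) give

$$|\Gamma(X)|\le K(B+C^{-1/2})+P\big(|p^\circ-\alpha|\le2V\mid Z,\xi\big).$$

By Minkowski's integral inequality and (13), the $L^2$ norm of the last term is at most

$$E\Big[P\big(2V\ge|p^\circ-\alpha|\mid\mathcal H\big)^{1/2}\Big]\le E\min\Big(1,\frac K{C(p^\circ-\alpha)^2}\Big)\le KC^{-1/2}.$$

The final inequality follows by summing (14) over $t=2^jC^{-1/2}$. Thus $\|\Gamma(X)\|_2\le K(C^{-1/2}+\delta)$. Taking $\xi=0$ gives the same bound for $\Gamma(Z)$.

Factor the difference of the two densities as the difference times the sum of their square roots. Cauchy–Schwarz and (10) then yield

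$$|E\Gamma(X)-E\Gamma(Z)|\le\mathsf h\big(\|\Gamma(X)\|_2+\|\Gamma(Z)\|_2\big)\le K\min(1,\sqrt C\delta)(C^{-1/2}+\delta)\le K\delta.\qquad\Box$$

### 3.3 Proof of Proposition 3.1

Given $(\nu,\epsilon)$, the counts $m\hat p_m$ and $mp_m$ are binomial with success probabilities $\hat p_\infty$ and $p_\infty$. A binomial distribution function is monotone in the success probability. Integration by parts therefore reduces the claim to $m=\infty$.

Let $\mu$ be the distribution of $g^\sigma\cdot\hat\epsilon$ over $\sigma$. It involves only the mixed clusters. Both $\mu$ and $\xi$ are functions of the unordered errors in each cluster. Given these and $\nu$, the observed value $g\cdot\hat\epsilon$ has law $\mu$. Therefore

$$P(\hat p_\infty\le\alpha)=E\phi^\alpha_\mu(\nu+\xi),\qquad P(p_\infty\le\alpha)=E\phi_\mu^\alpha(\nu). \tag{15}$$

To verify the second identity, note that $p_\infty$ and $\Pi_\mu(\nu,g\cdot\hat\epsilon)$ are the permutation $p$-values of the arrays $(\nu,\epsilon)$ and $(\nu,\hat\epsilon)$. Both arrays have laws invariant under $\sigma$. In both cases, distinct pairs $(k^\sigma,g^\sigma)$ almost surely give distinct absolute values of the statistic. So both $p$-values are uniform on $\{1/N,2/N,\dots,1\}$, where $N$ is the number of such pairs.

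**Part (a).** For normal errors the cluster mean is independent of the residuals. Under Condition 5, $\xi$ is therefore independent of $\mu$. Since $E\xi_i^4\le3M_4/n_i^2$, Proposition 3.2 applies conditionally on $\mu$.

**Part (b).** We may assume that $C_{\rm mix}\ge1$ and that $n_*$ exceeds a large constant. Let $\xi^\circ$ be $\xi$ with its mixed coordinates set to zero; it is independent of $\mu$. Define

$$\tau^2=\sum_iH_i\operatorname{Var}(\epsilon_{i1})\ge cH,\qquad \bar\mu=N(0,\tau^2),\qquad \Theta=\phi_\mu^\alpha-\phi^\alpha_{\bar\mu}.$$

Proposition 3.2 applies to the pairs $(\mu,\xi^\circ)$, $(\bar\mu,\xi^\circ)$ and $(\bar\mu,\xi)$. By (15), it remains to prove

$$|E\Theta(\nu+\xi)-E\Theta(\nu+\xi^\circ)|\le K\Lambda^{3/2}/n_*. \tag{16}$$

We first compare $\mu$ with $\bar\mu$. Theorem 1 of Tian, Yang and Ding (2025) concerns sums of independent permutation statistics, formed from $n_i\times n_i$ arrays $(b^{(i)}_{jl})$ with zero row and column means. If the sum has variance $\hat\tau^2$, its Kolmogorov distance from $N(0,\hat\tau^2)$ is at most $K\hat\tau^{-3}\sum_in_i^{-1}\sum_{j,l}|b^{(i)}_{jl}|^3$.

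Apply this to the mixed clusters with $b^{(i)}_{jl}=(g_{ij}-k_i/n_i)\hat\epsilon_{il}$. The distance from $\mu$ to $N(0,\hat\tau^2)$ is at most $KS_3/\hat\tau^3$, where

$$\hat\tau^2=\sum_{i\ \rm mixed}\frac{H_i}{n_i-1}\sum_j\hat\epsilon_{ij}^2,\qquad S_3=\sum_{i\ \rm mixed}\frac{H_i}{n_i}\sum_j|\epsilon_{ij}|^3.$$

The sum $S_3$ has mean at most $KH$ and variance at most $KH^2/n_*$. So $S_3\le KH$ outside an event of probability $K/n_*$.

Next we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). A quadratic form in independent centered sub-Gaussian variables, with matrix $\mathsf M$, is within $K(\|\mathsf M\|_{\rm HS}\sqrt t+\|\mathsf M\|_{\rm op}t)$ of its mean with probability at least $1-2e^{-t}$. We apply it with $t=\Lambda$ to two forms:

- $\hat\tau^2$, whose mean is $\tau^2$ and whose two norms are at most $\sqrt H$ and $1$;
- $\|\xi-\xi^\circ\|^2$, whose mean and two norms are at most $KC_{\rm mix}/n_*$.

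Recall that $H\ge cn_*$. Outside an event of probability $K/n_*$, determined by the errors, we obtain

$$\sup_t|\mu(-\infty,t]-\bar\mu(-\infty,t]|\le b_0:=K\sqrt{\Lambda/H},\qquad \|\xi-\xi^\circ\|\le b_1:=K\sqrt{\Lambda C_{\rm mix}/n_*}. \tag{17}$$

Condition 6 gives $b_0b_1\le K\Lambda/n_*$.

On the event (17), $\mu$ and $\bar\mu$ differ by at most $2b_0$ on every interval. The sets of values of $W$ and $w$ in the definitions of $\Pi$ and $\phi$ are complements of intervals. Hence, pointwise,

$$|\Theta|\le\chi:=2b_0+\phi_{\bar\mu}^{\alpha+2b_0}-\phi_{\bar\mu}^{\alpha-2b_0}.$$

The function $\chi$ is not random. Since $\bar\mu$ has no atoms, $E\phi^u_{\bar\mu}(\nu)=u$ for $0\le u\le1$. Proposition 3.2 therefore gives

$$E\chi(\nu+\xi)+E\chi(\nu+\xi^\circ)\le K(b_0+1/n_*). \tag{18}$$

Condition on $\nu'$ and on errors satisfying (17). The densities $f$ and $f^\circ$ of $\nu+\xi$ and $\nu+\xi^\circ$ are normal with identity covariance, and their means are at some distance $b\le b_1$. We have

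$$|f-f^\circ|\le\min\big(1,|\log(f/f^\circ)|\big)(f+f^\circ).$$

Under the two densities, the log ratio is $N(\pm b^2/2,b^2)$. Put $t=\min(1,Kb_1\sqrt\Lambda)$ with $K$ large. Under either density, the minimum in the last display exceeds $t$ with probability at most $K/n_*$. Since $|\Theta|\le\min(1,\chi)$,

$$\Big|\int\Theta\,(f-f^\circ)\Big|\le t\int\chi\,(f+f^\circ)+K/n_*.$$

Take expectations, use (18), and add the probability that (17) fails. The resulting bound is $K(b_0b_1\sqrt\Lambda+1/n_*)$, which proves (16). $\Box$

## 4 Examples

**Equal cluster sizes.** Here $n_e=n_*$ for every labeling. Under Conditions 1 and 2, the $p$-value error is $O(n_*^{-1/2})$ for any number of clusters. This covers the three kinds of labels simulated by Toth (2017): independent, partly clustered and constant within clusters. Under Conditions 1–3, if the $k_i$ stay within a bounded distance of $n_*/2$, then $A=O(C)$ and $H$ has order $Cn_*$. The error improves to $O(1/n_*)$.

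**Clusters that do not grow.** Let all clusters have the same fixed size. Suppose that all but $o(C)$ of them are mixed and share a common value of $k_i$. Then $A=o(C)$ and $H$ has order $C$, so $\rho\to0$. Under Conditions 1–3 the two $p$-values merge, although no cluster effect is estimated consistently.

**Sharpness of the level bound.** Take standard normal effects and errors. Let cluster 1 have size $n_*$ and label 1, and let all other clusters have size $2n_*$ and label 0. Then

$$\hat p_\infty=C^{-1}\#\{i:|\hat\nu_i|\ge|\hat\nu_1|\}.$$

Fix $0<\alpha<1$ and put $z=\Phi^{-1}(1-\alpha/2)$. As $C\to\infty$, the oracle level tends to $\alpha$. By the law of large numbers,

$$P(\hat p_\infty\le\alpha)\to2\Phi\bigg(-z\sqrt{\frac{1+1/(2n_*)}{1+1/n_*}}\bigg)=\alpha+\frac{z\varphi(z)}{2n_*}+O(n_*^{-2}).$$

The order $1/n_*$ in Proposition 3.1 is thus attained at every nominal level.

## 5 Discussion

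Agreement between the pseudo-permutation test and its oracle is governed by the computable design quantity $\rho$. It requires no limit on the number of clusters and no balance in the label counts. The $p$-value and the level behave differently. In the design of Proposition 2.2, no method recovers the oracle $p$-value with error below order $n_*^{-1/2}$. Yet the rejection probability of the pseudo-permutation test is within $O(1/n_*)$ of the oracle's.

The results have three limits:

- Like Toth's proposition, they assume the random-effects model for the weighted residuals themselves. They do not account for the estimation of regression coefficients.
- The necessity of $\rho\to0$ for every sequence of designs is proved for a fixed number of permutations. For complete enumeration, our lower bound is Proposition 2.2.
- The second-order level bound uses a normal component in the cluster effects. We do not know how far this assumption can be weakened, or whether the logarithmic factor and the balance requirement in Proposition 3.1(b) are needed.
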